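# Spatial Multiple Testing for Connected Signals of Unknown Shape: How Much Can Be Borrowed from Neighbors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial multiple testing draws its power from the tendency of signals to form clusters. We determine what can be gained when nothing is known about the clusters except that they are connected. A Gaussian field is observed on a lattice, and a fraction $1/\omega\to0$ of the sites carry a signal of fixed amplitude $a$. We construct a procedure that controls the point-wise false discovery rate (FDR) in finite samples for every mean. In the plane, however small $a$ is, it discovers a non-vanishing fraction of the signals once the clusters have $e^{C/a^2}\log\omega$ sites. For small $a$, no procedure can do so with clusters of $e^{c/a^2}\log\omega$ sites. In three or more dimensions, there is a positive amplitude below which no cluster size is enough. The planar lower bound rests on a new random curve whose independent copies rarely have a large intersection.

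## 1 Introduction

Maps of test statistics arise in environmental monitoring, brain imaging and astronomy, and the goal is to locate the sites that carry a signal. Without structure, a fraction $1/\omega$ of non-null sites can be located with FDR control (Benjamini and Hochberg, 1995) only if their amplitude grows like $\sqrt{2\log\omega}$ (Abraham et al., 2024). Spatial methods aim to remove this price of multiplicity.

Many such methods exist. Benjamini and Heller (2007) test pre-specified clusters. Sun et al. (2015) model the signal as a random field. Tansey et al. (2018) and Cai et al. (2022) let the null probability vary over space. Theory for clusters of simple shapes, such as intervals and blocks, is given by Cao and Wu (2022) and Kou and Walther (2022).

Our starting point is the 2d-SMT procedure of Deng, He and Zhang (2022), which needs no model for the shape. It screens each site with a sum of neighboring observations and then tests the site's own observation. Its theory assumes bounded neighborhoods and a non-null proportion that stays positive, and its authors ask for better ways to pool the neighbors. This raises a basic question. *If all we know is that signals come in connected clusters, can neighbors remove the price of multiplicity, and how large must the clusters be?*

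The closest results concern detection, which asks only whether a signal is present (Arias-Castro et al., 2008, 2011; Arias-Castro and Grimmett, 2013). A planar path crossing a box of side $n$ is detectable at amplitude $C(\log n)^{-1/2}$, even if its starting point is unknown (Chatterjee and Zeitouni, 2018). The lower bound of Arias-Castro et al. (2008) is of order $(\log n)^{-1}(\log\log n)^{-1/2}$. These results do not identify any site as non-null, and detection is trivial when signals are numerous.

This paper makes three contributions. First, we give a procedure with finite-sample FDR control under which, in the plane, connectedness removes the price of multiplicity at every amplitude. Clusters of $e^{C/a^2}\log\omega$ sites suffice, whatever their shape. Two-cutoff rules built on weighted averages of neighbors cannot achieve this. Second, we show that both the factor $\log\omega$ and the order $a^{-2}$ of the exponent are optimal. The random path of Häggström and Mossel (1998), on which the lower bound quoted above relies, would give only $e^{c/a}$ in our argument. We replace it by a curve that turns slightly at every scale. Third, we show that in dimension $d\ge3$ a faint sparse signal cannot be located even if it forms a single cluster.

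Section 2 describes the procedure, Section 3 states the theorems, and Section 4 discusses their limits. All proofs are in the supplement.

## 2 Method

Let $\mathcal S=\{1,\dots,m^{1/d}\}^d$ with $d\ge2$ and nearest-neighbor adjacency. We observe $X(s)=\mu(s)+\epsilon(s)$ with $\epsilon\sim N(0,\Sigma)$, and test $\mathcal H_{0,s}:\mu(s)\le0$ at every site. The matrix $\Sigma$ is known, and its eigenvalues lie in a fixed interval $[\sigma_-^2,\sigma_+^2]\subset(0,\infty)$. This covers summable covariance functions with a nugget effect.

Write $\mathcal S_1=\{s:\mu(s)>0\}$. For a possibly randomized rejection set $\Delta$, put
$$\mathrm{FDP}=\frac{|\Delta\setminus\mathcal S_1|}{1\vee|\Delta|},\qquad \mathrm{PTD}=\frac{|\Delta\cap\mathcal S_1|}{|\mathcal S_1|},\qquad \mathrm{FDR}=E(\mathrm{FDP}).$$
Positive constants $c,C$ depend at most on $d$ and $\sigma_\pm$, and may change from line to line. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$.

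### 2.1 Motivation

As in 2d-SMT, we screen and then test. The screen should keep a fixed fraction of the signals, and signals should make up a fixed fraction of what it keeps. The remaining problem is then dense, so a fixed amplitude is enough.

A site in a large connected set has at least $i$ other members within distance $i$. A quadratic statistic with kernel $1/\text{distance}$ therefore responds to every connected shape. In the plane it gains a factor $\sqrt{\log L}$ in a window of side $L$. The use of this statistic, and the idea of iterating it, come from Chatterjee and Zeitouni (2018), who built on Lacoin (2010). We give a binary and monotone version that applies to arbitrary connected sets.

### 2.2 Two independent copies

Draw independent $Z\sim N(0,\sigma_+^2I-\Sigma)$ and $Z'\sim N(0,\sigma_+^2I)$. With $\sigma=\sqrt2\sigma_+$, set
$$X_1=(X+Z+Z')/\sigma,\qquad X_2=(X+Z-Z')/\sigma .$$
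These are independent $N(\mu/\sigma,I)$ fields. This device is known as data fission (Rasines and Young, 2023; Leiner et al., 2025). We screen with $X_1$ and test with $X_2$.

### 2.3 The auxiliary statistic

Put $D=2d+3$ and $\eta=e^{-4D}$. We divide the lattice into cells $B$ and attach a flag $T(B)\in\{0,1\}$ to each. For $d\ge3$, the cells are single sites and $T(s)=1\{X_1(s)>\Phi^{-1}(1-\eta)\}$.

Now let $d=2$. A *bit* is a $\pm1$ variable, and its *bias* is its mean. Let $W$ be a square of side $3L$. Write $E_0$ for expectation under independent fair bits on $W$. Write $E_{A,b}$ for expectation under independent bits with bias $b$ on $A$ and $0$ elsewhere.

**Lemma 1.** There are absolute constants $b_*\in(0,1/40]$ and $C$ with the following properties. In both parts, one function $f$ works for all connected $A\subset W$ with $|A|=L$.

(a) If $0<b\le b_*$ and $L=\lceil e^{C/b^2}\rceil$, there is an increasing $f:\{\pm1\}^W\to[-1,1]$ with $E_0f=0$ and $E_{A,b}f\ge40b$.

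(b) For some absolute $L\ge2$, there is an increasing $f:\{\pm1\}^W\to\{0,1\}$ with $E_0f\le\eta$ and $E_{A,b_*}f\ge1-\eta$.

A *pass* with parameter $b\le b_*$ turns a field of bits on $\mathbb Z^2$ into a coarser field in three steps.

1. Replace each bit $y$ by nine bits $z_1,\dots,z_9$, drawn with probability
$$2^{-9}\Big[1+\frac{y}{20b}\Big\{\prod_{i=1}^9(1+bz_i)-1\Big\}\Big].\tag{2.1}$$
This is a distribution because $|\prod_i(1+bz_i)-1|\le20b$. A fair bit yields nine independent fair bits. A bit of bias $20b$ yields nine independent bits of bias $b$. Similar cloning appears in Brennan et al. (2019).
2. Tile $\mathbb Z^2$ by squares of side $L$. The *window* of a square is the $3\times3$ block of squares centered on it. Each site gives one bit to each of the nine windows containing it.
3. Each square outputs a bit with conditional mean $f(\text{window})$, where $L$ and $f$ come from Lemma 1(a).

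For a trial amplitude $a\le1$, define $b_0$ by $20b_0=2\Phi(a/\sigma)-1$. Start from the signs of $X_1$, padded with fair bits outside $\mathcal S$. Run passes with parameters $b_0,2b_0,4b_0,\dots$ while the parameter is at most $b_*$. Finish with a pass of parameter $b_*$ that uses Lemma 1(b) and outputs the value of $f$. These outputs are the flags. The cells have side $L_a$, the product of the successive values of $L$. Summing a geometric series gives
$$L_a\le e^{C/a^2}.\tag{2.2}$$

### 2.4 Screening and testing

For a set $A$ of cells meeting $\mathcal S$, let $\kappa(A)$ be its number of connected components. Put $g(x)=x\log(em/x)$ and $g(0)=0$. Let $\widehat A$ maximize
$$F(A)=\sum_{B\in A}\Big\{T(B)-\frac12\Big\}-\frac{g(\kappa(A))}{4D}.\tag{2.3}$$
The *screened set* consists of the sites of $\mathcal S$ in the cells of $\widehat A$. For $d=2$, let $\mathcal D_i$ be the screened set for trial amplitude $2^{-i}$, $1\le i\le m$. For $d\ge3$ there is a single screened set $\mathcal D_1$. Define
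$$w(s)=\sum_i\frac{2^{-i}\,1\{s\in\mathcal D_i\}}{1\vee|\mathcal D_i|},\qquad p(s)=\bar\Phi(X_2(s)).$$
Finally, apply the weighted BH procedure. That is, reject $\{s:p(s)\le q\,w(s)\,\widehat r\}$, where $\widehat r$ is the largest $r$ with $|\{s:p(s)\le q\,w(s)\,r\}|\ge r$.

The procedure uses no knowledge of the amplitude, the sparsity or the cluster sizes.

## 3 Theoretical Results

**Definition 1 (Connected signals).** The class $\mathcal M(a,k,\omega)$ consists of all $\mu$ with values in $\{0\}\cup[a,\infty)$ such that $|\mathcal S_1|\ge m/\omega$ and every connected component of $\mathcal S_1$ has at least $k$ sites.

Throughout, $a$ is fixed, $\omega=\omega_m\to\infty$ at any rate, and $1\le k=k_m\le m/\omega$. Infima over $\mu$ are taken over this class. We state power results in probability, because rejecting everything with probability $q$ already has expected power $q$.

**Theorem 1.** For every $q\in(0,1)$, the procedure of Section 2 has $\mathrm{FDR}\le q$ for all $m$ and all $\mu\in\mathbb R^{\mathcal S}$. There are constants $C$ and $a_1$ such that, if

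(i) $d=2$, $0<a\le1$ and $k\ge e^{C/a^2}\log\omega$, or

(ii) $d\ge3$, $a\ge a_1$ and $k\ge C\log\omega$,

then $\inf_\mu P_\mu(\mathrm{PTD}\ge\pi)\to1$ for some $\pi>0$ depending only on $a,q,d,\sigma_+$.

Planar amplitudes above one are covered by the case $a=1$. For the converse, let
$$\mathcal E(\pi)=\{\mathrm{PTD}\ge\pi,\ \mathrm{FDP}\le1-\pi\}.$$
For small $\pi$, this is a very weak notion of success.

**Theorem 2.** There are constants $c,a_0>0$ such that the following hold for $a\le a_0$ and every sequence of procedures.

(i) If $d=2$ and $k\le e^{c/a^2}\log\omega$, then $\inf_\mu P_\mu\{\mathcal E(\pi)\}\to0$ for every $\pi>0$.

(ii) If $d\ge3$, the same conclusion holds for every $k$.

(iii) If $d=2$ and $k\le\omega^{1/4}$, then $\limsup\,\inf_\mu P_\mu\{\mathcal E(e^{-c/a^2})\}\le e^{-c/a^2}$.

Thus the critical cluster size in the plane is
$$k^*=e^{\Theta(1/a^2)}\log\omega,$$
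while in higher dimensions there is a critical amplitude instead. Part (iii) shows that the fraction $\pi$ in Theorem 1 must be small for faint signals, even with much larger clusters.

Next we show that reweighting the neighbors in 2d-SMT cannot reach this rate. Let $T_1(s)=\sum_v\alpha(v)X(s+v)$, omitting terms outside $\mathcal S$. The weights are deterministic, supported on $0<|v|\le m^{1/8}$, and satisfy $\sum_v\alpha(v)^2=1$.

**Proposition 1.** Let $d=2$, $\Sigma=I$, $k=m^{o(1)}$ and $\omega=m/k$. Consider any rule that rejects $\{s:T_1(s)\ge t_1,\ X(s)\ge t_2\}$, with arbitrary data-dependent cutoffs. Then $\inf_\mu P_\mu\{\mathcal E(\pi)\}\to0$ for all fixed $a,\pi>0$.

The planar parts of Theorem 2 follow from our main technical result.

**Theorem 3.** There are absolute constants $c_1,C_1,J_0$ with the following property. For integers $J\ge J_0$ and $T\ge1$, put $n=2^{J/2}$. There is a random connected set $S\subset\mathbb Z^2$ containing the origin, with $nT/2\le|S|\le C_1nT$, such that an independent copy $S'$ satisfies
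$$\sup_{v\in\mathbb Z^2}E\exp\Big\{\frac{c_1}{J}\,|S\cap(S'+v)|\Big\}\le e^{C_1JT}.$$

## 4 Discussion

On a planar map, connectedness alone lets a signal of any fixed strength be located with FDR control, however sparse it is. In a volume it does not, so methods for faint three-dimensional signals need further assumptions, such as thickness.

The procedure is meant to establish what is attainable. It is randomized, needs a known covariance, has large constants, and solves the combinatorial problem (2.3). A practical version remains to be found. The best constant in the exponent of $k^*$ and the critical amplitude for $d\ge3$ are also open.

## Supplementary Material

### S.1 Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Assume $L\ge2\vee(1/b)$. Put $K(u,v)=1/\|u-v\|_1$ for $u\ne v$, and $K(u,u)=0$. Then $\sum_{v\in W}K(u,v)^2\le C\log L$. Hence, for a suitable $c$, the statistic
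$$Q(y)=\frac{c}{L\sqrt{\log L}}\sum_{u,v\in W}K(u,v)y_uy_v$$
has $E_0Q=0$ and $E_0Q^2\le1$. Connectedness gives $\sum_{v\in A}K(u,v)\ge\sum_{i<L}1/i\ge\log L$ for $u\in A$. Therefore
$$E_{A,b}Q\ge\theta:=cb^2\sqrt{\log L}.$$

Couple fair bits $y$ and biased bits $y'=y+e$ independently across sites, with $e_u\in\{0,2\}$ and $Ee_u=b1_A(u)$. Apart from the normalizing factor, $Q(y')-Q(y)$ equals $\sum K(u,v)e_u(y_v+y_v')$. Center both factors. The bilinear part has variance at most $CbL\log L$. Each of the two linear parts has variance at most $Cb^2\|K1_A\|_2^2\le Cb^2L^2\log L$. Thus
$$\mathrm{Var}\{Q(y')-Q(y)\}\le Cb^2.$$

For (a), take $f=(\tanh Q-E_0\tanh Q)/2$. The function $\tanh$ is increasing and 1-Lipschitz, and $P_0(|Q|\le2)\ge3/4$. Hence
$$E_{A,b}f\ge c\min(\theta,1)-Cb.$$
This is at least $40b$ if $b^2\log L$ exceeds a large constant and $b$ is small. For (b), take $f=1\{Q>\theta/2\}$. Both error probabilities are at most $C/\theta^2$ by Chebyshev's inequality, so a large $L$ suffices.

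To make $f$ increasing, we use the standard sorting argument. Whenever two adjacent vertices $y<y'$ of the cube have $f(y)>f(y')$, exchange the two values. This preserves $E_0f$ and does not decrease any $E_{A,b}f$. It strictly increases $\sum_yf(y)\sum_uy_u$, so the process stops. ∎

**Lemma S.1.** Let $\mu$ take values in $\{0\}\cup[a,\infty)$. For $d=2$, use a trial amplitude at most $a$, let $L$ be the cell side, and suppose every component of $\mathcal S_1$ has at least $L^2$ sites. For $d\ge3$, put $L=1$ and suppose $a\ge a_1:=2\sigma\Phi^{-1}(1-\eta)$. Then:

(a) The flags of the cells meeting $\mathcal S_1$ stochastically dominate independent Bernoulli$(1-\eta)$ variables.

(b) Outside a fixed set of at most $25|\mathcal S_1|$ cells, the flags are independent with means at most $\eta$.

**Proof.** The case $d\ge3$ is immediate, so let $d=2$. At any stage, call a site *active* if the original square it represents meets $\mathcal S_1$. We claim that the input to a pass with parameter $b$ dominates independent bits with bias $20b$ at active sites and $0$ elsewhere. This holds at the first pass.

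The law (2.1) is stochastically increasing in $y$, and $f$ is increasing. So each pass preserves stochastic order, and we may assume that its input has exactly this product law. The windows then receive independent bits, and their outputs are independent.

Let $L'$ be the side used in this pass. Every active input site lies in a connected set of at least $L'^2$ active sites. Hence the window of an active square contains a connected set of $L'$ active sites. By Lemma 1(a) and monotonicity, the output has bias at least $40b$ at active squares and at least $0$ elsewhere. This proves the claim, and Lemma 1(b) gives (a).

A flag depends only on the $5\times5$ block of cells centered on its cell. The flags whose blocks miss $\mathcal S_1$ have the same joint law as under $\mu=0$. In that case every pass receives independent fair bits, which gives (b). ∎

**Proof of Theorem 1.** The weights are independent of $X_2$ and sum to at most one. The p-values are independent, and the null ones are superuniform. Under these conditions weighted BH has $\mathrm{FDR}\le q$ (Genovese et al., 2006).

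For the power statement, choose $i\ge1$ with $a/2\le2^{-i}\le a$ if $d=2$, and take $i=1$ otherwise. Let $L$ be the corresponding cell side and $m_1=|\mathcal S_1|$. By (2.2), we may assume $k\ge4L^{2d}\log(e\omega)$. In particular, $m_1\to\infty$. All limits below are uniform in $\mu$.

*The screened set is not too large.* There are at most $e^{g(\kappa)}4^{dr}$ sets of $r$ cells with $\kappa$ components. To see this, choose a root in each component, and record for each explored cell which of its $2d$ neighbors belong to the set.

Each flag in Lemma S.1(b) has $Ee^{4DT(B)}\le2$. Also $\sum_{r\ge1}r(2\cdot4^de^{-D})^r\le1$. Markov's inequality and a union bound show that, with probability at least $1-e^{-m_1}$,
$$\sum_{B\in A}T(B)\le25m_1+\frac{g(\kappa(A))+D|A|+m_1}{4D}\quad\text{for all }A.$$
Since $F(\widehat A)\ge F(\emptyset)=0$, this gives $|\widehat A|\le101m_1$. Hence $|\mathcal D_i|\le101L^dm_1$.

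*The screened set contains many signals.* Let $A_*$ be the set of cells meeting $\mathcal S_1$. Then $|A_*|\ge m_1/L^d$ and $\kappa(A_*)\le m_1/k$. The function $g$ is increasing and concave on $[0,m]$. Using $\log k\le\sqrt k$, we obtain
$$g(\kappa(A_*))\le\frac{m_1}{k}\log(e\omega k)\le\frac{m_1}{L^d}\le|A_*|.$$
Subadditivity of $g$ and the inequality $F(\widehat A\cup A_*)\le F(\widehat A)$ now give
$$\tfrac12|A_*\setminus\widehat A|\le|\{B\in A_*:T(B)=0\}|+|A_*|/(4D).$$
By Lemma S.1(a), the first term on the right is at most $|A_*|/8$ with probability tending to one. Then $\widehat A$ contains at least half of $A_*$, so $|\mathcal D_i\cap\mathcal S_1|\ge m_1/(2L^d)$.

*The test has power.* Fix $t$, and put $\pi=\bar\Phi(t-a/\sigma)/(4L^d)$ and $r=\lceil\pi m_1\rceil$. With probability tending to one, at least $r$ signals in $\mathcal D_i$ have $p(s)\le\bar\Phi(t)$. On $\mathcal D_i$ we have
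$$q\,w(s)\,r\ge\frac{q2^{-i}\bar\Phi(t-a/\sigma)}{404L^{2d}}.$$
Since $\bar\Phi(t-a/\sigma)/\bar\Phi(t)\to\infty$, the right side exceeds $\bar\Phi(t)$ for a large fixed $t$. All these signals are then rejected. ∎

### S.2 Proof of Theorem 2

The data can be generated by adding independent noise to $N(\mu,\sigma_-^2I)$. After rescaling, it suffices to treat $\Sigma=I$. We take $\mu=a1_S$ for a random set $S$, and define
$$\Omega=E\sum_sP(s\in S\mid X)^2.$$
This quantity is additive over independent sets placed in fixed disjoint regions.

**Lemma S.2.** Suppose $n_0\le|S|\le Cn_0$ always. Let $N=|S\cap S'|$, where $S'$ is an independent copy. For every procedure and every $x\ge0$,
$$P\{\mathcal E(\pi)\}\le C\pi^{-3/2}(\Omega/n_0)^{1/2},\tag{S.1}$$
$$\Omega\le x+Cn_0\big\{E(e^{a^2N};N>x)\big\}^{1/2}.\tag{S.2}$$

**Proof.** On $\mathcal E(\pi)$ we have $|\Delta|\le Cn_0/\pi$ and $|\Delta\cap S|\ge\pi n_0$. Conditioning on $(X,\Delta)$ and applying Cauchy–Schwarz gives
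$$E(|\Delta\cap S|;\,|\Delta|\le Cn_0/\pi)\le(Cn_0\Omega/\pi)^{1/2}.$$
Markov's inequality yields (S.1).

For (S.2), note that $\Omega$ is the expected overlap of two independent posterior draws. Let $\psi(X)$ be the posterior probability that this overlap exceeds $x$. Let $R_S$ be the likelihood ratio of $a1_S$ against $\mu=0$, and let $R$ be its prior mean. With $E_0$ denoting expectation under $\mu=0$, we have $\Omega\le x+Cn_0E_0(R\psi)$. Since $\psi\le1$ and $E_0(R_SR_{S'})=e^{a^2N}$,
$$\{E_0(R\psi)\}^2\le E_0(R^2\psi)=E(e^{a^2N};N>x).\qquad∎$$

**Parts (i) and (iii).** Apply Theorem 3 with $J=\lfloor c_1/(2a^2)\rfloor$ and $T\le\lceil\omega^{1/4}\rceil$. Pack $\mathcal S$ with at least $m/(4\omega)$ disjoint squares of side $\lfloor\sqrt\omega\rfloor$. In each square, place an independent copy of the set from Theorem 3. Translate it to a uniform site of the concentric square of half the side. For large $\omega$, the copies stay inside their squares and their union has at least $m/\omega$ sites.

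For (i), take $T=\lfloor\log\omega/(2C_1J)\rfloor$. For small $a$ and large $\omega$, each copy has at least $nT/2\ge e^{c/a^2}\log\omega$ sites. Two independent translations are close enough to permit an intersection with probability at most $C(nT)^2/\omega$. Therefore, in one square,
$$E(e^{a^2N};N>0)\le C(nT)^2\omega^{-1}e^{C_1JT}\le C(nT)^2\omega^{-1/2}.$$
By (S.2) with $x=0$, each square contributes $o(1)$ to $\Omega$. Apply (S.1) to the union.

For (iii), take $T=\lceil\omega^{1/4}\rceil$ and $x=2C_1JT/a^2\le CJ^2T$. In one square,
$$E(e^{a^2N};N>x)\le e^{-a^2x}Ee^{2a^2N}\le e^{-C_1JT}.$$
Hence the union has $\Omega/n_0\le CJ^2/n$ for large $\omega$. When $a$ is small, (S.1) gives $P\{\mathcal E(n^{-1/10})\}\le n^{-1/10}$, and $n^{-1/10}\le e^{-c/a^2}$.

**Part (ii).** We use a version of the unpredictable paths of Benjamini, Pemantle and Peres (1998) with both ends fixed. Let $n\to\infty$ through powers of two with $n^d\le\sqrt\omega$. Let $f_1,f_2$ be independent copies of
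$$f(t)=\frac1{20}\sum_{j\ge0}\ \sum_{0<l<n2^{-j}}2^{3j/4}\,\xi_{j,l}\,(1-|2^{-j}t-l|)_+,$$
where the $\xi_{j,l}$ are independent and uniform on $[-1,1]$. Then $f$ is 1-Lipschitz, $f(0)=f(n)=0$, and $|f|\le n^{3/4}$.

Join the points $(t,\lfloor f_1(t)\rfloor,\lfloor f_2(t)\rfloor,0,\dots,0)$, $0\le t\le n$, by shortest lattice paths that take their transverse steps first. For two independent paths, call $t\in\{1,\dots,n-1\}$ a *meeting time* if $|f_i(t)-f_i'(t)|\le4$ for $i=1,2$. If there are $N_0$ meeting times, then $N\le3N_0+6$.

Fix $0=t_0<t_1<\dots<t_r<n$, and put $u_i=\min(t_i-t_{i-1},\,n-t_i)$. For each $i$, some tent with $2^j\ge u_i/4$ is at least $1/2$ at $t_i$ and vanishes on $[0,t_{i-1}]$. Integrate the coefficients of these tents in reverse order. The probability that $t_1,\dots,t_r$ are all meeting times is then at most $\prod_iCu_i^{-3/2}$.

Summing over the times gives $E\binom{N_0}{r}\le C^r$. Hence $Ee^{2a^2N}\le C$ for small $a$. By (S.2) with $x=\sqrt n$, one path contributes $O(\sqrt n)$ to $\Omega$.

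Reserve the first layer of $\mathcal S$. Pack the rest with rows of boxes of length $n+1$ and width $b\asymp n^{3/4}$, and put an independent path along the axis of each box. The paths in a row join end to end. Connect the rows by a fixed tree in the reserved layer, using at most $b$ sites per row.

The resulting set is connected and has size of order $n_0=m/b^{d-1}\gg m/\omega\ge k$. Moreover $\Omega/n_0\le C(\sqrt n+b)/n\to0$. Apply (S.1). ∎

### S.3 Proof of Theorem 3

We identify $\mathbb R^2$ with $\mathbb C$. We build a curve whose velocity has a random logarithm of small mean oscillation. This is a random instance of the classical parametrization of chord-arc curves (Coifman and Meyer, 1983). Below, $\delta$ is a small absolute constant, $J$ is large depending on $\delta$, and $\beta=\delta/\sqrt J$.

**Step 1: the curve.** For $0\le j\le J$ and $0\le l\le2^j$, let $\varphi_{j,l}(t)=(1-|2^jt-l|)_+$ be a tent of *level* $j$. The tents of each level sum to one on $[0,1]$. Let the coefficients $\zeta_{j,l}$ be independent and uniform on the square $[-\beta,\beta]^2\subset\mathbb C$. For $t\in[0,1]$, define
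$$M_j(t)=\sum_{j'\le j}\sum_l\zeta_{j',l}\varphi_{j',l}(t),\qquad M=M_J,\qquad\gamma(t)=n\int_0^te^{M(s)}\,ds.$$
With $M_{-1}=0$, we always have
$$|M_j-M_{j-1}|\le2\beta,\qquad|M_j(t)-M_j(t')|\le C\beta2^j|t-t'|.\tag{S.3}$$

Call $\gamma$ *good* if, for every $j\le J$, the average of $|M-M_j|$ over each dyadic interval of length $2^{-j}$ is at most $C_0\delta$. Denote this event by $\mathcal G$.

Each such average has mean at most $\delta$. A coefficient of level $j'>j$ can change it by at most $3\beta2^{j-j'}$, and at most $2^{j'-j}+1$ coefficients of that level matter. The squares of these changes sum to some $v\le C\beta^2$. By McDiarmid (1989), the average exceeds its mean by $x$ with probability at most $e^{-2x^2/v}$. There are fewer than $2^{J+1}$ intervals, so $P(\mathcal G)\ge1/2$ for an absolute constant $C_0$.

For an interval $I\subset[0,1]$, let $j(I)$ be the least $j$ with $2^{-j}\le|I|/4$, capped at $J$. On $\mathcal G$, (S.3) shows that the average of $|M-M_{j(I)}(t)|$ over $I$ is at most $C\delta$, for every $I$ and every $t\in I$.

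The inequality of John and Nirenberg (1961) states that a function with mean oscillation at most $B$ on all intervals differs from its average on $I$ by more than $x$ on at most a fraction $Ce^{-cx/B}$ of $I$. For small $\delta$, it gives
$$\frac1{|I|}\int_I\big|e^{M(s)-M_{j(I)}(t)}-1\big|^2ds\le C\delta^2\qquad(t\in I)\tag{S.4}$$
on $\mathcal G$. Put $V=ne^{M_{j(I)}(t)}$. The chord of a good curve over $I$ is then $V|I|\{1+O(\delta)\}$, and its arc length over $I$ is $|V||I|\{1+O(\delta)\}$. In particular, every arc is at most twice as long as its chord. Taking $I=[0,1]$ gives $|\gamma(t)-nt|\le C\delta n$.

**Step 2: good curves cross thin annuli quickly.** Let $\Gamma$ be a fixed translate of a good curve, and let $\Gamma^+$ be the set of points within distance 9 of it. Write $\mathrm{Ann}(z,\rho,w)=\{x:\big||x-z|-\rho\big|\le w\}$. We claim that
$$\mathrm{area}\{\Gamma^+\cap\mathrm{Ann}(z,\rho,w)\}\le Cw\qquad\text{for }z\in\Gamma^+,\ w\ge\beta\rho>0.\tag{S.5}$$

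First let $z=\Gamma(t_0)$. We show that $\Gamma$ has length at most $Cw$ in the annulus. For $w\ge\rho/2$, this follows from the comparison of arcs with chords.

Suppose $w<\rho/2$, and let $t_0<t<t'$ with $\Gamma(t)$ and $\Gamma(t')$ in the annulus. Put $I=[t_0,t']$, $I'=[t,t']$ and $V=ne^{M_{j(I)}(t')}$, so that $|V||I|\asymp\rho$. For any subinterval of $I$ that ends at $t'$ and has length at least $\beta|I|$, the estimates of Step 1 hold with this same $V$. This is because its level differs from $j(I)$ by $O(\log(1/\beta))$, and $\beta\log(1/\beta)\le\delta$.

If $|I'|\le\beta|I|$, the arc over $I'$ therefore has length at most $C\beta\rho\le Cw$. Otherwise, (S.4) gives
$$\Gamma(t')-\Gamma(t)=V|I'|\{1+O(\delta)\},$$
$$\Gamma(t')+\Gamma(t)-2z=V(2|I|-|I'|)\{1+O(\delta)\}.$$
Taking the inner product of these two vectors yields
$$4\rho w\ge|\Gamma(t')-z|^2-|\Gamma(t)-z|^2\ge\tfrac12|V|^2|I||I'|.$$
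Again the arc over $I'$ has length at most $Cw$. Times before $t_0$ are symmetric, so the length bound follows.

Now let $z\in\Gamma^+$. Every point of $\Gamma^+$ is within distance 10 of a unit length of $\Gamma$. A disc of radius 10 meets the annulus in area at most $C\min(w,1)$. If it meets the annulus at all, its center lies in an annulus of radius $\rho$ and half-width $w+19$ about a point of $\Gamma$ nearest to $z$. Fubini's theorem bounds the area in (S.5) by $C\min(w,1)(w+19)\le Cw$.

**Step 3: visiting $\Gamma$ at prescribed times.** Let $\tau=2^{2-J}$, and consider the grid of multiples of $\tau$ in $[0,1)$. Put
$$\nu_t=n\tau|e^{M(t)}|,\qquad\chi_t=1\{\mathrm{dist}(\gamma(t),\Gamma)\le4\}.$$
By (S.3), $\nu_t\le1/2$ for large $J$.

Fix grid times $t_0<\dots<t_r$. The *gaps* $I_i=[t_{i-1},t_i]$ have lengths $u_i$ and levels $j_i=j(I_i)$, with $4\le u_i2^{j_i}<8$. Rank the gaps by increasing level, breaking ties by index. Among the gaps ranked before $I_i$, consider the nearest one on each side, where it exists. The later ranked of these is the *parent* $\mathrm{pa}(i)$. Put $h_i=j_i-j_{\mathrm{pa}(i)}$, with $j_{\mathrm{pa}(i)}=0$ for the first-ranked gap. We prove that
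$$E\Big(1_{\mathcal G}\prod_{i=0}^r\nu_{t_i}\chi_{t_i}\Big)\le Cn\prod_{i=1}^r\frac{C\tau}{\beta u_i\sqrt{1+h_i}}.\tag{S.6}$$

Choose a 1-net of $\Gamma$ with at most $Cn$ points. If every $\chi_{t_i}$ equals one, then for some net point $x_0$ all the points $x_0+\gamma(t_i)-\gamma(t_0)$ lie in $\Gamma^+$. We fix $x_0$ at the cost of the factor $Cn$.

Divide the coefficients into three groups.

- For each gap $I_i$, choose one tent of level $j_i$ supported in $I_i$. Its coefficient is *private*.
- The coefficients of tents of level above $j_i$ that are supported in $I_i$ are *interior* to $I_i$.
- All other coefficients are *outer*.

Private and interior tents vanish at $t_0,\dots,t_r$. Let $M_i^{\rm in}$ be the sum of the terms interior to $I_i$, and put
$$G_i=\gamma(t_i)-\gamma(t_{i-1}),\quad V_i=ne^{M_{j_i}(t_i)},\quad Y_i=\int_{I_i}e^{M_i^{\rm in}},\quad\rho_i=|V_iY_i|.$$
Thus $\rho_i$ and $\nu_{t_i}$ depend only on the interior coefficients and the real parts of the outer ones.

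*(a) The location of $G_i$.* On $I_i$, write $M=M_{j_i}(t_i)+M_i^{\rm in}+H_i$. A non-interior tent of level $j>j_i$ can be nonzero at $s\in I_i$ only if $\mathrm{dist}(s,\partial I_i)\le2^{1-j}$. With (S.3), this gives
$$|H_i(s)|\le C\beta\Big\{1+\log\frac{u_i}{\mathrm{dist}(s,\partial I_i)}\Big\}.$$
Hence $\int_{I_i}|1-e^{-H_i}|^2\le C\beta^2u_i$. Also
$$G_i-V_iY_i=V_i\int_{I_i}e^{M-M_{j_i}(t_i)}(1-e^{-H_i}).$$
On $\mathcal G$, Cauchy–Schwarz and (S.4) bound this by $C\beta|V_i|u_i$. Since $G_i=V_iu_i\{1+O(\delta)\}$ there, we obtain
$$u_i/2\le|Y_i|\le2u_i,\qquad|G_i-V_iY_i|\le C\beta\rho_i.\tag{S.7}$$
From now on, we restrict to interior coefficients that satisfy the bounds on $|Y_i|$.

*(b) Integrating the private coefficients.* Fix all other coefficients, and suppose $\mathcal G$ holds for some choice of the private ones. Each $G_i$ is a holomorphic function of its own private coefficient and does not involve the other private coefficients. Changing that coefficient changes $M$ by at most $3\beta$. By (S.4), the derivative is therefore $V_i2^{-j_i}\{1+O(\delta)\}$ on the whole square $[-\beta,\beta]^2$.

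The square is convex, so this map is injective, and its Jacobian is at least $c\rho_i^2$. Hence the $G_i$ are conditionally independent, with densities at most $C(\beta\rho_i)^{-2}$. By (S.7), the conditional probability of $\mathcal G$ together with the visits to $\Gamma^+$ is at most
$$\int_{(\Gamma^+)^r}\prod_{i=1}^r\frac{C}{(\beta\rho_i)^2}\,1\{x_i\in\mathrm{Ann}(x_{i-1},\rho_i,C\beta\rho_i)\}\,1_{\mathcal A_i}\;dx_1\cdots dx_r.\tag{S.8}$$
Here $\mathcal A_i$ is the event that $\mathrm{Im}\,M_{j_i}(t_i)$ is within $C\beta$ of $\arg(x_i-x_{i-1})-\arg Y_i$, modulo $2\pi$.

*(c) Integrating the imaginary parts of the outer coefficients.* For fixed $x_1,\dots,x_r$, these enter (S.8) only through the events $\mathcal A_i$. For each level $j$ with $j_{\mathrm{pa}(i)}<j\le j_i$, choose a tent that is at least $1/2$ at $t_i$.

None of these $h_i$ tents contributes to $M_{j_{i'}}(t_{i'})$ for a gap $i'$ ranked before $i$. This is clear if $j_{i'}<j$. If $j_{i'}\ge j$, then $I_{i'}$ is not the nearest earlier gap on its side. A whole gap of length at least $4\cdot2^{-j_{\mathrm{pa}(i)}}$ then separates $t_{i'}$ from $t_i$, and the tent cannot reach both.

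Given all other coefficients, $\mathrm{Im}\,M_{j_i}(t_i)$ is a constant plus a sum of $h_i$ independent uniform variables with half-widths in $[\beta/2,\beta]$. For $h_i\ge1$, its density is log-concave with variance at least $c\beta^2h_i$, and so is at most $C/(\beta\sqrt{h_i})$.

Reducing a unimodal density modulo $2\pi$ at most doubles its maximum and adds $1/(2\pi)$. Since $\beta\sqrt{h_i}\le1$, the event $\mathcal A_i$ has conditional probability at most $C/\sqrt{1+h_i}$. This bound is trivial for $h_i=0$. Removing the gaps in reverse rank order bounds the probability of $\bigcap_i\mathcal A_i$ by $\prod_iC/\sqrt{1+h_i}$.

Now integrate $x_r,\dots,x_1$ in turn, using (S.5). The average of (S.8) is at most
$$\prod_{i=1}^r\frac{C}{\beta\rho_i\sqrt{1+h_i}}.$$

*(d) Integrating the real parts.* We have $\nu_{t_0}\le1$, and (S.7) gives
$$\frac{\nu_{t_i}}{\rho_i}\le\frac{2\tau}{u_i}\exp\big[\mathrm{Re}\{M(t_i)-M_{j_i}(t_i)\}\big].$$
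In the product over $i$, the variable $\mathrm{Re}\,\zeta_{j,l}$ has coefficient $c_{j,l}=\sum_{i:j_i<j}\varphi_{j,l}(t_i)$ in the exponent. The times in this sum are at least $8\cdot2^{-j}$ apart, so $c_{j,l}\le1$. Also $\sum_{j,l}c_{j,l}\le rJ$. The exponential therefore has mean at most
$$\exp\Big(\frac{\beta^2}2\sum_{j,l}c_{j,l}^2\Big)\le e^{\delta^2r/2}.$$
This proves (S.6).

**Step 4: summing over the times.** There are at most $n^2$ choices of $t_0$. For a given level $j_i$, the sum of $\tau/u_i$ over the possible gap lengths is at most one.

The parent map defines a binary tree whose nodes, read from left to right, are $1,\dots,r$. There are at most $4^r$ such trees. The tree and the numbers $h_i\in\{0,\dots,J\}$ determine all the levels. Hence the sum of (S.6) over $t_0<\dots<t_r$ is at most
$$Cn^3\Big(\frac C\beta\sum_{h=0}^J\frac1{\sqrt{1+h}}\Big)^r\le Cn^3(CJ/\delta)^r.$$
For $\lambda\le1$ we have $\exp(\lambda\sum_t\nu_t\chi_t)\le\prod_t(1+2\lambda\nu_t\chi_t)$. Expand the product, take $\lambda=c/J$ with $c$ small, and use $P(\mathcal G)\ge1/2$. Uniformly in $\Gamma$,
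$$E\Big\{\exp\Big(\frac cJ\sum_t\nu_t\chi_t\Big)\,\Big|\,\mathcal G\Big\}\le Cn^3.\tag{S.9}$$

**Step 5: passing to the lattice.** Join $T$ independent curves, each conditioned on $\mathcal G$, end to end, starting at the origin. Let $S$ consist of the sites whose centered closed unit squares meet this chain. It is connected, and $nT/2\le|S|\le CnT$ by Step 1.

Suppose a site's square meets both a piece $\gamma$ of this chain and a piece $\Gamma$ of the chain defining $S'+v$. Then a unit length of $\gamma$ lies within distance 2 of the site and within distance 3 of $\Gamma$. Each point of $\gamma$ serves boundedly many sites in this way. The arc of $\gamma$ over $[t,t+\tau]$ has length at most $2\nu_t\le1$. So the number of such sites is at most $C\sum_t\nu_t\chi_t$.

Condition on the second chain and on the pieces preceding $\gamma$. Every piece stays within $C\delta n$ of a horizontal segment of length $n$ and advances at least $n/2$ to the right. Hence only a bounded number of pieces of the second chain, fixed by the conditioning, can come near $\gamma$. For small $c_1$, Hölder's inequality and (S.9) bound the conditional exponential moment contributed by $\gamma$ by $Cn^3$. Iterating over the $T$ pieces gives $(Cn^3)^T\le e^{C_1JT}$. ∎

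### S.4 Proof of Proposition 1

Take a segment at the center of $\mathcal S$, with horizontal extent $k$ and slope $\theta$ uniform on $[0,1]$. Let $S$ consist of the sites whose unit squares meet it, and put $\mu=a1_S$. Then $S$ is connected and $k\le|S|\le Ck$.

Two sites of $S$ can differ by $v=(v_1,v_2)\ne0$ only if $|v|\le Ck$ and $|v_2-\theta v_1|\le2$. The latter event has probability at most $C/|v|$. By averaging and Cauchy–Schwarz, some slope satisfies
$$\frac1{|S|}\sum_{s\in S}|E_\mu T_1(s)|\le Ca\sum_{0<|v|\le Ck}\frac{|\alpha(v)|}{|v|}\le Ca\sqrt{\log(2k)}.$$
For this slope, the average of $|T_1(s)|+|X(s)|$ over $S$ is $O_P(\sqrt{\log(2k)})$. So there is a deterministic $x_m=o(\sqrt{\log m})$ such that, with probability tending to one, $\mathrm{PTD}\ge\pi$ forces $t_1,t_2\le x_m$.

There are at least $cm^{3/4}$ sites whose balls of radius $m^{1/8}$ are disjoint and lie in $\mathcal S\setminus S$. Independently, each has $T_1(s)\ge x_m$ and $X(s)\ge x_m$ with probability $\bar\Phi(x_m)^2=m^{-o(1)}$. With probability tending to one, any cutoffs $t_1,t_2\le x_m$ therefore produce at least $\sqrt m$ false rejections. There are at most $Ck=m^{o(1)}$ true rejections, so the FDP tends to one. ∎
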